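# Secure Semantic Communication Over Discrete Wiretap Channels: Short Proofs of the Converse and of a Corrected Achievability Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kozlov, Mirmohseni and Tafazolli stated converse and achievability bounds for the lossy transmission of a two-component source over a wiretap channel with a secret key. We give short, self-contained proofs for memoryless sources and channels with finite alphabets. The converse is proved in full. The achievability bound is false as printed, and we give counterexamples. In its place we prove an inner bound that holds for every such channel and contains a corrected form of the printed one. It is the exact region when the legitimate channel is more capable than the eavesdropper's. The achievability proof rests on one application of Jensen's inequality, which controls the source approximation, the decoding error and all three equivocations. It uses no typical sets, binning, one-time pad or Fourier–Motzkin elimination.

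## I. Introduction

A transmitter may have to protect the meaning of its data more strictly than the data itself. The model of [1] describes this with two correlated source components, a semantic part $S$ and an observed part $U$. The legitimate receiver reconstructs both, while the eavesdropper must remain uncertain about $S$, about $U$, and about the pair. The main results of [1] are a converse [1, Theorem 1] and an achievability bound [1, Theorem 5]. The latter uses four source layers, four channel layers, two partial keys and a separate calculation for each equivocation.

Our starting point is the following observation. Suppose that a source word and a channel word are drawn independently and stored under the same index of a random codebook. Generate the source from the first word and the eavesdropper's signal from the second. The source and the signal are then independent for anyone who does not know the codebook. Hence the leakage is at most the information that they jointly carry *about the codebook*, and Jensen's inequality bounds this quantity directly.

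### A. Related Works

The wiretap channel is due to Wyner [3], and its general rate-equivocation region to Csiszár and Körner [4]. Yamamoto [5] added a lossy source and a key. The channel term in our inner bound comes from [4], and it appears for a single source in [6]. Its simplification for more capable channels is discussed in [4], [7].

The closest work is the sequel [2] by the authors of [1], which contains the simplest earlier proof for this model that we know of. It allows several components and perception constraints, and its bounds meet for less noisy channels. It uses a likelihood encoder, a source codebook that depends on the key, and a channel codebook that does not. It invokes the soft-covering and packing lemmas and splits the leakage into five terms. These are estimated separately, with typicality arguments in an appendix, and combined with a second leakage bound through a case distinction.

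Our tools are known. The likelihood encoder and its idealised distribution are developed in [8], and key-indexed codebooks are used in [2], [9]. In [10], soft covering in total variation is applied jointly to the eavesdropper's signal and an initial segment of the source. The first inequality of Lemma 2 is the divergence form of channel resolvability [11], [12], and the second is close to the decoding analysis of [13]. The idea that the same randomness can protect several secrets is that of secure multiplex coding [14], [15].

### B. Contributions and Paper Structure

All results assume finite alphabets.

1. The main simplification concerns achievability (Theorem 2). We index the channel words by the key as well, and apply the resolvability inequality to the source and the eavesdropper's signal together, even at rates where the divergence does not vanish. The equivocation analyses of [1] and [2] are then replaced by the single calculation (15). The same lemma replaces the covering and packing lemmas.
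2. We prove the converse of [1] in full (Theorem 1). This argument is standard and has the same outline as that of [2]. It includes the single-letterisation step that [1] and [2] take from the literature.
3. The inner bound is exact for more capable channels (Corollary 1), a larger class than the less noisy channels of [2].
4. We do not prove [1, Theorem 5] as printed, because it is false. We derive an amended version from Theorem 2 and show that none of the four amendments can simply be omitted.

Section II fixes the model. Sections III and IV prove the two bounds. Section V contains the special cases and the counterexamples, and Section VI concludes.

### Notation

Logarithms are binary, $[x]^+=\max\{x,0\}$, and $[N]=\{1,\dots,N\}$. We write $p^k$ for the $k$-fold product of a law or channel $p$. Arrows denote Markov chains. The letter $F$ stands for any of $S$, $U$ and $(S,U)$, and $\Delta_F$ for the corresponding $\Delta_s$, $\Delta_u$ or $\Delta_{su}$.

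## II. Problem Statement and Supplementary Results

### A. Problem Statement

The source $(S^k,U^k)$ is i.i.d. with law $p_{S,U}$. Put $V=U$ in Case 1 and $V=(S,U)$ in Case 2. The legitimate parties share a key $K\in\mathcal K$, independent of the source and the channel noise. The converse allows any key distribution, and the scheme uses a uniform key, as in [1].

A $(k,n)$ code has a stochastic encoder $(V^k,K)\mapsto X^n$ and a decoder $(Y^n,K)\mapsto(\hat S^k,\hat U^k)$. The memoryless channel $p_{Y,Z|X}$ delivers $Y^n$ to the decoder and $Z^n$ to the eavesdropper. The distortion measures $d_s,d_u$ take values in $[0,\infty)$ and are averaged over the block.

**Definition 1.** A tuple $(r,R_k,D_s,D_u,\Delta_s,\Delta_u,\Delta_{su})\in\mathbb R_+^7$ is *achievable* if, for every $\epsilon>0$, some code satisfies

$$
\begin{gathered}
n/k\le r+\epsilon,\qquad \tfrac1k\log|\mathcal K|\le R_k+\epsilon,\\
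\mathbb E\,d_s(S^k,\hat S^k)\le D_s+\epsilon,\qquad \mathbb E\,d_u(U^k,\hat U^k)\le D_u+\epsilon,\\
\tfrac1kH(F^k|Z^n)\ge\Delta_F-\epsilon\quad\text{for all three }F.
\end{gathered}
$$

### B. Background: Source and Channel Terms

Write $T=(\hat S,\hat U)$. Let $\mathcal P(D_s,D_u)$ be the compact set of laws $p_{S,U}\,p_{T|V}$ with $\mathbb E\,d_s(S,\hat S)\le D_s$ and $\mathbb E\,d_u(U,\hat U)\le D_u$. On this set $I(S,U;T)=I(V;T)$, and the minimum of this quantity is the joint rate-distortion function $R(D_s,D_u)$. The marginal functions $R(D_s)$ and $R(D_u)$ are the minima of $I(S;\hat S)$ and $I(U;\hat U)$ under the respective constraints.

For finite auxiliaries with $Q\to W\to X\to(Y,Z)$, define

$$
c(Q,W)=I(W;Y|Q)-I(W;Z|Q).
$$

Let $C=\max I(X;Y)$, and let $C_s\ge0$ be the supremum of $I(W;Y)-I(W;Z)$ over all $p_{W,X}$. Averaging over the values of $Q$ shows that $c(Q,W)\le C_s$. The chain rule gives

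$$
c(Q,W)=c(Q,X)-\big[I(X;Y|W)-I(X;Z|W)\big].\tag{1}
$$

The channel is *more capable* if $I(X;Y)\ge I(X;Z)$ for every input law. In that case $c(Q,X)\ge0$, and (1) gives $c(Q,W)\le c(Q,X)$.

We also use the usual *support reduction*. Let $p=\sum_j\lambda_jp_j$ be a finite mixture of laws on $a$ letters, and let $g$ be any real function of a law. The weights $\lambda\ge0$ that produce $p$ form a polytope defined by $a$ equations. The sum $\sum_j\lambda_jg(p_j)$ is maximised at a vertex, which has at most $a$ non-zero entries. Taking $g=H(Z)-H(Y)$, as a function of the input law, and using compactness shows that $C_s$ is attained with $|\mathcal W|\le|\mathcal X|$.

## III. Converse Result

**Theorem 1 (Converse).** *In either encoder case, every achievable tuple admits a law in $\mathcal P(D_s,D_u)$ such that, for all three $F$,*

$$
I(V;T)\le rC,\qquad \Delta_F\le H(F)-\big[I(F;T)-R_k-rC_s\big]^+.\tag{2}
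$$

*In particular,*

$$
\begin{aligned}
R(D_s,D_u)&\le rC,\\
\Delta_s&\le H(S)-R(D_s)+R_k+rC_s,\\
\Delta_u&\le H(U)-R(D_u)+R_k+rC_s,\\
\Delta_{su}&\le H(S,U)-R(D_s,D_u)+R_k+rC_s.
\end{aligned}\tag{3}
$$

### A. Comparison to Known Results

The inequalities (3) are [1, Theorem 1]. As in the proof given there, each of its three maxima runs over an auxiliary together with its channel to $X$. All three equal $C_s$. Indeed, take $W_1=W_2=W$ with $W$ optimal and $|\mathcal W|\le|\mathcal X|$. This choice meets the cardinality bounds and factorisations of [1] in both encoder cases. The sharper form (2) appears in [2, Theorem 1].

**Remark 1.** In Case 1, $R(D_s)$ cannot be replaced by the indirect function $\min I(U;\hat S)$, as is done in the examples of [1, Section V]. Let $S$ be a uniform bit, and let $U$ be $S$ flipped with probability $\alpha\in(0,\frac12)$. Send $U$ uncoded, without a key, over the channel $Y=Z=X$. This gives Hamming distortion $D_s=\alpha$ and equivocation $H(S|U)>0$. The indirect function equals $1$ at $\alpha$ and would force $\Delta_s\le0$.

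### B. Proof of Theorem 1

**Lemma 1.** *For every $(k,n)$ code there are a law $p_{S,U}\,p_{T|V}$ with the same two expected distortions, and chains $Q\to W_F\to X\to(Y,Z)$ with $(Q,X)$ common to all three $F$, such that*

$$
kI(F;T)\le nI(W_F;Y),\tag{4}
$$

$$
kI(F;T)\le I(F^k;Z^n)+\log|\mathcal K|+n\,c(Q,W_F).\tag{5}
$$

*Proof.* Let $T^k$ be the decoder output, and give $(S,U,T)$ the average of the laws of $(S_j,U_j,T_j)$, $j\in[k]$. This law has the required form because $(S_j,U_j)\to V_j\to T_j$. Convexity, independence of the source letters, and data processing give

$$
kI(F;T)\le\sum_jI(F_j;T_j)\le I(F^k;T^k)\le I(F^k;K,Y^n).\tag{6}
$$

Put $Q_i=(K,Y^{i-1},Z_{i+1}^n)$. Since $K$ is independent of $F^k$,

$$
I(F^k;K,Y^n)=\sum_iI(F^k;Y_i|K,Y^{i-1})\le\sum_iI(F^k,Q_i;Y_i).\tag{7}
$$

Next, exchange the letters of $Z^n$ for those of $Y^n$ one at a time, as in [16, Lemma 17.12]. The tuples $(Q_i,Y_i)$ and $(Q_{i+1},Z_{i+1})$ contain the same variables, so

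$$
\begin{aligned}
I(F^k;K,Y^n)-I(F^k;K,Z^n)&=\sum_i\big[I(F^k;Q_i,Y_i)-I(F^k;Q_i,Z_i)\big]\\
&=\sum_i\big[I(F^k;Y_i|Q_i)-I(F^k;Z_i|Q_i)\big].
\end{aligned}\tag{8}
$$

Let $J$ be independent and uniform on $[n]$. Set $Q=(J,Q_J)$, $W_F=(Q,F^k)$ and $(X,Y,Z)=(X_J,Y_J,Z_J)$. The Markov chain holds because the channel is memoryless. Now (6) and (7) give (4). Inequality (5) follows from (6), (8) and $I(F^k;K,Z^n)\le I(F^k;Z^n)+\log|\mathcal K|$. ∎

Apply the lemma to the codes of Definition 1. We have $I(W_F;Y)\le C$, $c(Q,W_F)\le C_s$, and

$$
0\le I(F^k;Z^n)\le k\big(H(F)-\Delta_F+\epsilon\big).
$$

Divide (4) and (5) by $k$, and let $\epsilon\to0$ along a sequence on which $p_{T|V}$ converges. This proves (2). The definitions of the rate-distortion functions then give (3). ∎

## IV. Achievability Scheme

**Theorem 2 (Achievability).** *In either encoder case, a tuple is achievable if there are a law in $\mathcal P(D_s,D_u)$ and finite auxiliaries $Q\to W\to X\to(Y,Z)$ such that, for all three $F$,*

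$$
I(V;T)\le rI(W;Y),\tag{9}
$$

$$
\Delta_F\le H(F)-\big[I(F;T)-R_k-r\,c(Q,W)\big]^+.\tag{10}
$$

Each equivocation receives the whole key rate and the whole channel advantage. Nothing has to be divided between the components.

**Remark 2.** Choosing the better of a constant $Q$ and $Q=W$ gives $c(Q,W)=[I(W;Y)-I(W;Z)]^+$. This recovers [2, Theorem 2] for the present model.

### A. Proof of Theorem 2

#### 1) Supplementary Result

**Lemma 2.** *Let $p$ be a law of finite random variables $(G,\Phi,\Psi)$, and put*

$$
\imath=\log\frac{p(\Psi|\Phi,G)}{p(\Psi|G)}.
$$

*Draw $G$, then a list $\mathcal L=(\Phi_1,\dots,\Phi_N)$ i.i.d. from $p_{\Phi|G}$, and an independent uniform index $L\in[N]$. Set $\Phi=\Phi_L$ and draw $\Psi$ from $p(\cdot|\Phi,G)$. Then*

$$
I(\mathcal L;\Psi|G)\le\mathbb E\log\big(1+2^{\imath}/N\big),\tag{11}
$$

$$
H(L|\Psi,\mathcal L,G)\le\mathbb E\log\big(1+N/2^{\imath}\big).\tag{12}
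$$

*Proof.* The triple $(G,\Phi,\Psi)$ has law $p$. Let $\Lambda=\sum_lp(\Psi|\Phi_l,G)/p(\Psi|G)$. The left side of (11) equals $\mathbb E\log(\Lambda/N)$. By Bayes' rule, the left side of (12) equals $\mathbb E\log(\Lambda/2^\imath)$. Given $(G,L,\Phi,\Psi)$, the $L$-th term of $\Lambda$ is $2^\imath$ and every other term has mean $1$. Jensen's inequality gives $\mathbb E\log\Lambda\le\mathbb E\log(2^\imath+N)$, which proves both bounds. ∎

Both right sides have the form $\mathbb E\log(1+2^\xi)$ with $\xi=\pm(\imath-\log N)$. Below, $\imath$ is always a sum of $O(k)$ independent, uniformly bounded terms, and $\log N=O(k)$. Since $\log(1+2^\xi)\le1+[\xi]^+$ and $\operatorname{Var}\xi=O(k)$,

$$
\mathbb E\log(1+2^\xi)\le[\mathbb E\xi]^++O(\sqrt k).\tag{13}
$$

If $\mathbb E\xi\le-\eta k$ for a fixed $\eta>0$, then $\Pr\{\xi>-\eta k/2\}$ is exponentially small by Hoeffding's inequality. In that case

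$$
\mathbb E\log(1+2^\xi)\le\log(1+2^{-\eta k/2})+O(k)\Pr\{\xi>-\eta k/2\}\to0.\tag{14}
$$

#### 2) Codebook Generation

If $I(W;Y)=0$, then (9) makes $T$ independent of the source. A constant input and the best constant reconstructions then suffice. Otherwise, we may raise $r$ by an arbitrarily small amount and assume that (9) is strict. Fix any $\delta>0$ with $I(V;T)<r(I(W;Y)-2\delta)$, and set

$$
n=\lceil rk\rceil,\quad|\mathcal K|=\lceil2^{kR_k}\rceil,\quad N_0=\lceil2^{n(I(Q;Y)-\delta)}\rceil,\quad N_1=\lceil2^{n(I(W;Y|Q)-\delta)}\rceil.
$$

For each $m_0\in[N_0]$, independently draw $q^n(m_0)\sim p_Q^n$. Then, for each $m=(m_0,m_1)\in[N_0]\times[N_1]$ and each key value $\kappa$, independently draw the two words

$$
t^k(m,\kappa)\sim p_T^k,\qquad w^n(m,\kappa)\sim p_{W|Q}^n(\cdot|q^n(m_0)).
$$

Call the whole codebook $\mathcal C$.

#### 3) Encoding Process

Given $(v^k,\kappa)$, the encoder selects $M=m$ with probability proportional to $p_{V|T}^k(v^k|t^k(m,\kappa))$, or uniformly if all these weights vanish. It sends $X^n\sim p_{X|W}^n(\cdot|w^n(M,\kappa))$. We call this the *real system*.

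In the *ideal system*, $(M,K)$ is uniform and independent of $\mathcal C$. The source is drawn from $p_{S,U|T}^k(\cdot|t^k(M,K))$. Separately, $X^n$ is drawn from $w^n(M,K)$ as above and sent through the channel.

The encoder's rule is exactly the ideal posterior of $M$ given $(\mathcal C,K,S^k,U^k)$. In Case 1 this holds because $p(s,u|t)=p(s|u)p(u|t)$, and the first factor cancels. Thus the two systems differ only in the law of $(\mathcal C,K,S^k,U^k)$.

Until Step 6, all quantities refer to the ideal system, in which Lemma 2 applies in the four ways below. In each row, $\mathcal L$ consists of the words indexed by $L$, and all words outside $(G,\mathcal L)$ are averaged out.

| Row | Indices fixed | $G$ | $\Phi$ | $\Psi$ | $L$ | $\mathbb E\imath$ |
|---|---|---|---|---|---|---|
| (i) | $K$ | constant | $T^k$ | $(S^k,U^k)$ | $M$ | $kI(V;T)$ |
| (ii) | none | constant | $Q^n$ | $Y^n$ | $M_0$ | $nI(Q;Y)$ |
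| (iii) | $M_0,K$ | $q^n(M_0)$ | $W^n$ | $Y^n$ | $M_1$ | $nI(W;Y\mid Q)$ |
| (iv) | $M_0$ | $q^n(M_0)$ | $(T^k,W^n)$ | $(F^k,Z^n)$ | $(M_1,K)$ | $kI(F;T)+nI(W;Z\mid Q)$ |

We have $\log(N_0N_1)\ge n(I(W;Y)-2\delta)$. Row (i), with (11) and (14), therefore gives $I(\mathcal C;S^k,U^k|K)\to0$. Given $K$ alone, the ideal source has law $p_{S,U}^k$. This mutual information is therefore the divergence of the ideal law of $(\mathcal C,K,S^k,U^k)$ from the real one. By Pinsker's inequality, the total variation distance $\tau$ between the two systems tends to zero.

#### 4) Decoding and Distortion Analysis

Rows (ii) and (iii), with (12) and (14), give

$$
H(M|Y^n,K,\mathcal C)=H(M_0|Y^n,K,\mathcal C)+H(M_1|M_0,Y^n,K,\mathcal C)\to0.
$$

Here we used that conditioning reduces entropy. If $N_0=1$ or $N_1=1$, the corresponding term is simply zero.

In both systems, the decoder chooses the index $\hat M$ of largest ideal posterior probability given $(Y^n,K,\mathcal C)$, and outputs $t^k(\hat M,K)$. Every law $\pi$ satisfies $1-\max\pi\le-\log\max\pi\le H(\pi)$. Hence $\Pr\{\hat M\ne M\}\to0$.

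Averaged over the codebook, $(S^k,U^k,t^k(M,K))$ has law $p_{S,U,T}^k$. The distortion measures are bounded, so the expected distortions are at most $D_s+o(1)$ and $D_u+o(1)$.

#### 5) Equivocation Analysis

Use row (iv), which describes the same experiment for every value of $M_0$. Given $M_0$, the pair $(F^k,Z^n)$ depends on $\mathcal C$ only through $(G,\mathcal L)$. When $\mathcal L$ is averaged out, $F^k$ is i.i.d. and independent of $(Z^n,G)$, because source and channel words were drawn independently. Therefore

$$
\begin{aligned}
H(F^k|Z^n,\mathcal C)&\ge H(F^k|Z^n,\mathcal C,M_0)=H(F^k|Z^n,G,\mathcal L)\\
&=kH(F)-I(\mathcal L;F^k|Z^n,G)\\
&\ge kH(F)-I(\mathcal L;F^k,Z^n|G)\\
&\ge kH(F)-\big[kI(F;T)+nI(W;Z|Q)-\log(N_1|\mathcal K|)\big]^+-O(\sqrt k)\\
&\ge k(\Delta_F-r\delta)-O(\sqrt k).
\end{aligned}\tag{15}
$$

The fourth line uses (11) and (13). The last uses (10) and the values of $N_1$ and $|\mathcal K|$.

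#### 6) Return to the Real System

Couple the two systems so that they agree outside an event of probability $\tau$. Their expected distortions differ by $O(\tau)$. Conditioning on the indicator of that event gives

$$
H_{\rm ideal}(F^k|Z^n,\mathcal C)\le1+\tau k\log|\mathcal F|+H_{\rm real}(F^k|Z^n,\mathcal C).
$$

So (15) holds in the real system up to $o(k)$.

The two distortions and three equivocations are averages over finitely many codebooks. Approximate the codebook probabilities by rationals. Use each codebook in the corresponding fraction of a fixed, public sequence of blocks, with fresh keys and encoder randomness. The blocks are independent, so equivocations add and distortions average.

This gives one code, with unchanged rates, whose five performance values are arbitrarily close to those averages. Taking $\delta$ small and $k$ large completes the proof. ∎

## V. Special Cases: More Capable Channels and the Four-Layer Bound

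### A. More Capable Channels

**Corollary 1 (Exact Region).** *For a more capable channel, in either encoder case, a tuple is achievable if and only if it satisfies the conditions of Theorem 2 with $W=X$ and $|\mathcal Q|\le|\mathcal X|$.*

*Proof.* Sufficiency is Theorem 2. For necessity, insert $I(W_F;Y)\le I(X;Y)$ and $c(Q,W_F)\le c(Q,X)$ into Lemma 1. The pair $(Q,X)$ does not depend on $F$. Support reduction with $g=I(X;Y)-I(X;Z)$ makes $|\mathcal Q|\le|\mathcal X|$, preserves $p_X$, and does not decrease $c(Q,X)$. Let $\epsilon\to0$ along a sequence on which $p_{T|V}$ and $p_{Q,X}$ converge. ∎

On these channels, which include all degraded ones, Theorem 2 therefore contains every valid inner bound.

### B. The Four-Layer Bound

We first recall [1, Theorem 5]. It takes auxiliaries $A=(A_0,A_1)$ and $B=(B_0,B_1)$ with $(S,U)\to V\to(A,B)$, reconstruction maps $\tilde S(A)$ and $\tilde U(A_0,B)$, and $\bar W=(Q_1,Q_2,W_1,W_2)$ with $\bar W\to X\to(Y,Z)$. Put

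$$
\begin{aligned}
\ell_s&=I(A;V)+I(S;B|A),\\
\ell_u&=I(A_0,B;V)+I(U;A_1|A_0,B),\\
\ell_{su}&=I(A;V)+I(B;V|A_0),\\
\gamma_s&=I(W_1;Y|Q_1)-I(W_1;Z|Q_1),\\
\gamma_u&=I(W_2;Y|Q_1,Q_2)-I(W_2;Z|Q_1,Q_2),\\
\gamma_{su}&=I(W_1;Y|Q_1)+I(W_2;Y|Q_1,Q_2)-I(W_1,W_2;Z|Q_1,Q_2).
\end{aligned}
$$

The printed conditions for achievability are

$$
D_s\le\mathbb E\,d_s(S,\tilde S),\qquad D_u\le\mathbb E\,d_u(U,\tilde U),\tag{16}
$$

$$
\begin{aligned}
I(A_0;V)&<rI(Q_1;Y),\\
I(A;V)&<rI(Q_1,W_1;Y),\\
I(B;V|A_0)&<rI(Q_2,W_2;Y|Q_1),
\end{aligned}\tag{17}
$$

$$
\begin{aligned}
\Delta_s&\le H(S)-\ell_s+R_{k1}+r\gamma_s,\\
\Delta_u&\le H(U)-\ell_u+I(A_0;V)+R_k+r\gamma_u,\\
\Delta_{su}&\le H(S,U)-\ell_{su}+R_k+r\gamma_{su}.
\end{aligned}\tag{18}
$$

Here $R_k=R_{k1}+R_{k2}$ is split into non-negative rates with $R_{k1}\le I(A_0;V)$ and $R_{k2}\le I(B_0;V|A_0)$.

We make four amendments.

- **(a)** Reverse the inequalities (16) and require $\Delta_F\le H(F)$. These are evident slips. Without this amendment the statement allows zero distortion for free, and equivocation above the entropy.
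- **(b)** Delete $+I(A_0;V)$ from (18). The derivation in [1] first charges for the rate of $A_0$ and then drops the charge.
- **(c)** Require $A_1\to(A_0,V)\to B$ and $W_1\to Q_1\to(Q_2,W_2)$. These chains reflect the codebook of [1], whose two branches are generated separately.
- **(d)** Unless the channel is more capable, replace $\gamma_s$ and $\gamma_u$ by $\min\{\gamma_s,c^*\}$ and $\min\{\gamma_u,c^*\}$. Here $c^*$ is the maximum of $c(Q,\bar W)$ over $Q\to\bar W\to X\to(Y,Z)$, which exists by support reduction.

**Corollary 2 (Amended Four-Layer Bound).** *With amendments (a)–(d), conditions (16)–(18) imply achievability. Moreover, (17) may be replaced by the sum of its last two inequalities, and the key split may be dropped, with $R_k$ in place of $R_{k1}$.*

*Proof.* Take $T=(\tilde S,\tilde U)$, whose law lies in $\mathcal P(D_s,D_u)$ by (a). The chain rule and data processing give $I(S;T)\le\ell_s$ and $I(U;T)\le\ell_u$. The first chain in (c) gives

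$$
I(V;B|A)\le I(V,A_1;B|A_0)=I(V;B|A_0),
$$

so $I(V;T)\le\ell_{su}$. The second chain gives

$$
I(Q_2,W_2;Y|Q_1)\le I(Q_2,W_2;Y|Q_1,W_1),\qquad I(W_1;Y|Q_1)\le I(W_1;Y|Q_1,Q_2,W_2).
$$

By the first of these and the summed rate condition, $\ell_{su}\le rI(\bar W;Y)$. By the second, $\gamma_{su}\le c((Q_1,Q_2),\bar W)\le c^*$. For a general channel, apply Theorem 2 with $W=\bar W$ and a $Q$ attaining $c^*$.

For a more capable channel, (1) gives $\gamma_s\le c(Q_1,X)$ and $\gamma_u,\gamma_{su}\le c((Q_1,Q_2),X)$. Apply Theorem 2 with $W=X$ and the better of $Q=Q_1$ and $Q=(Q_1,Q_2)$. ∎

### C. Counterexamples to the Printed Bound

Each example satisfies (16)–(18) and every amendment except the one named. We use Case 2, Hamming distortions and $R_k=D_s=D_u=0$, with equality in (16). In the choice of auxiliaries, $X=(X_1,X_2)$ is uniform on $\{0,1\}^2$, and auxiliaries that are not mentioned are constant.

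**Example 1 (without (b)).** Let $S=U$ be a uniform bit, $Y=Z=X$ and $r=2$. Take $A_0=U$, $Q_1=X_1$ and $Q_2=X_2$. The conditions admit $(\Delta_s,\Delta_u,\Delta_{su})=(0,1,0)$. But $C_s=0$ and $R(D_u)=1$, so (3) forces $\Delta_u=0$. Thus the two printed theorems of [1] contradict each other.

**Example 2 (without (c)).** Keep this channel and let $r=1.1$. Let $S$ be two uniform bits and $U$ an independent uniform bit. Take $A_1=S$, $B_0=U$, $Q_1=X_1$ and $W_1=W_2=X_2$. The conditions hold with all $\Delta_F=0$, yet $R(0,0)=3>2.2=rC$.

**Example 3 (without (d)).** Let $Y$ consist of $X_1$ and a copy of $X_2$ erased with probability $3/4$. Let $Z=(\Theta,X_2\oplus\Theta X_1)$, where $\Theta$ is a fresh uniform bit. Let $S$ be a uniform bit, $U$ an independent bit with $H(U)=1/4$, and $r=1.01$.

Take $A_1=S$, $B_0=U$, $W_1=X_1$ and $Q_2=X_2$. Obtain $Q_1$ from $X_1$ through a binary symmetric channel with $H(X_1|Q_1)=1/r$. Conditions (17) read $0<r-1$, $1<r$ and $1/4<r/4$. Also $\gamma_s=1/r$, $\gamma_u=0$ and $\gamma_{su}=1/(2r)$. So (18) admits $(\Delta_s,\Delta_u,\Delta_{su})=(1,0,0)$.

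Suppose that this tuple were achievable, and apply Lemma 1 with $F=V=(S,U)$ and $W=W_F$. As $\epsilon\to0$, Fano's inequality gives $I(V;T)\to H(V)=5/4$. Moreover, $H(V^k|Z^n)\ge H(S^k|Z^n)\ge k(1-\epsilon)$. Hence (4) and (5) give

$$
I(W;Y)\ge\frac5{4r}-o(1),\qquad c(Q,W)\ge\frac1r-o(1).\tag{19}
$$

On the other hand, every input law satisfies

$$
I(X;Y)=H(X_1)+\tfrac14H(X_2|X_1)\le\tfrac54,
$$

$$
I(X;Z)=\tfrac12H(X_2)+\tfrac12H(X_1\oplus X_2)\ge\tfrac12H(X_1).
$$

It follows that $I(X;Y)-I(X;Z)\le3/4$ and $I(X;Z)\le H(X)\le4I(X;Y)$. Apply the first bound given $Q$ and the second given $W$. By (1) and the first part of (19),

$$
c(Q,W)\le\tfrac34+3I(X;Y|W)=\tfrac34+3\big[I(X;Y)-I(W;Y)\big]\le\tfrac34+\tfrac{15}4\big(1-\tfrac1r\big)+o(1).
$$

The right side is eventually below $0.79$, whereas $1/r>0.99$. This contradicts (19).

The step of [1] that fails here treats one channel branch as i.i.d. noise for the eavesdropper while the other is analysed. That branch carries a codeword, and its rate can be too low to play this role.

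## VI. Concluding Remarks

Storing source and channel words under one key-dependent index reduces every equivocation constraint to the same resolvability estimate. For finite alphabets, this gives an inner bound that contains the amended four-layer bound and is exact for more capable channels. We have not determined the exact region for arbitrary wiretap channels, and we have not treated the Gaussian model of [1].

## References

[1] D. Kozlov, M. Mirmohseni and R. Tafazolli, "Secure semantic communication over wiretap channels: Rate-distortion-equivocation tradeoff," arXiv:2509.12142.

[2] D. Kozlov, M. Mirmohseni and R. Tafazolli, "Secure joint source-channel coding of multimodal semantic sources," arXiv:2605.14334.

[3] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, no. 8, 1975.

[4] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, pp. 339–348, 1978.

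[5] H. Yamamoto, "Rate-distortion theory for the Shannon cipher system," *IEEE Trans. Inf. Theory*, vol. 43, pp. 827–835, 1997.

[6] J. Villard, P. Piantanida and S. Shamai, "Secure lossy source-channel wiretapping with side information at the receiving terminals," arXiv:1105.4555.

[7] O. Ozel and S. Ulukus, "Wiretap channels: Implications of the more capable condition and cyclic shift symmetry," arXiv:1110.4613.

[8] E. C. Song, P. Cuff and H. V. Poor, "The likelihood encoder for lossy compression," arXiv:1408.4522.

[9] C. Schieler and P. Cuff, "Rate-distortion theory for secrecy systems," *IEEE Trans. Inf. Theory*, vol. 60, pp. 7584–7605, 2014.

[10] E. C. Song, P. Cuff and H. V. Poor, "Joint source-channel secrecy using hybrid coding," arXiv:1504.05538.

[11] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, 2006.

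[12] J. Hou and G. Kramer, "Informational divergence approximations to product distributions," arXiv:1302.0215.

[13] M. H. Yassaee, M. R. Aref and A. Gohari, "A technique for deriving one-shot achievability results in network information theory," arXiv:1303.0696.

[14] D. Kobayashi, H. Yamamoto and T. Ogawa, "Secure multiplex coding to attain the channel capacity in wiretap channels," arXiv:cs/0509047.

[15] M. Hayashi and R. Matsumoto, "Secure multiplex coding with dependent and non-uniform multiple messages," arXiv:1202.1332.

[16] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.
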